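\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\medskip\noindent{\bf\underline{Step #1.}}}

\begin{document}

\title{Latin Hypercube Sampling Asymptotically Dominates Antithetic Variates for Convex Costs of Normal Inputs, and Does So in Variance up to a Universal Factor for Symmetric Log-Concave Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Antithetic Variates (AV) and Latin Hypercube Sampling (LHS) are two inexpensive ways to reduce variance in stochastic programming, and the choice between them is usually made by experiment. This paper compares them for all square-integrable costs that are convex in independent inputs. The class includes two-stage linear programs with complete fixed recourse and random right-hand sides. With normal inputs, LHS is at least as good as AV in asymptotic variance and in both large deviation tails. The tail comparison extends to the sampled optimal value if the cost is uniformly Lipschitz on a compact decision set. With symmetric log-concave inputs, the asymptotic variance of LHS is at most $65/2$ times that of AV in every dimension. For uniform inputs the factor can be lowered to $7/2$, but not to $1$. These two bounds come from a new dimension-free inequality for convex functions. Finally, suppose $d$ standardized inputs of bounded kurtosis enter a fixed convex Lipschitz cost through independent normal loadings. If the sample size $n$ tends to infinity with $n=o(d)$, then no equally weighted scheme that has the correct marginals and ignores the loadings has a smaller asymptotic mean squared error than LHS. The ranking of LHS above AV can fail for two-point inputs, and for optimality gap estimators that use common random numbers.
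\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\xi$ be a random vector with $d$ independent components, and let
\begin{equation}\tag{SP}
z^*=\min_{x\in X}\E f(x,\xi)
\end{equation}
be a stochastic program. Its Sample Average Approximation (SAA) based on scenarios $\xi^1,\dots,\xi^n$ is
\begin{equation}\tag{SP$_n$}
z_n^*=\min_{x\in X}\frac1n\sum_{i=1}^n f(x,\xi^i).
\end{equation}
The value $z_n^*$ gives a statistical lower bound on $z^*$, and the sampled cost of a candidate solution gives a statistical upper bound \citep{MMW}. The errors of these two estimates determine how many scenarios are needed to certify the candidate.

Both errors depend on how the scenarios are drawn. Antithetic Variates (AV) and Latin Hypercube Sampling (LHS) add almost nothing to the cost of independent sampling and need no tuning, so a user mainly has to choose between them. \citet{PSB} studied this choice on eight two-stage linear programs. They found that LHS usually did better at a fixed sample size, while AV had some advantages under a sequential stopping rule.

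For general integrands the two methods cannot be ranked. AV removes the odd part of the integrand, LHS removes the additive part, and neither part contains the other. Recourse costs, however, are convex in their right-hand sides. We show that under broad distributional assumptions convexity ties the two parts together. A convex function cannot have a large nonlinear odd part unless it also has a large even part, and AV doubles the variance due to the even part.

\subsection{Related Literature}

AV is due to \citet{HM} and LHS to \citet{MBC}. Each has variance no larger than independent sampling when the integrand is monotone in every input; see \citet{AW} for a unified treatment. \citet{Stein} found the asymptotic variance of LHS, and \citet{Owen} bounded its variance at every sample size. \citet{DH} compared the large deviation bounds of LHS and independent sampling for additive or monotone integrands. \citet{HdM} carried such rates over to SAA, and \citet{PSB} used the comparison to justify sequential procedures. In these results the benchmark is independent sampling. Direct comparisons of AV with LHS in stochastic programming are computational or concern particular models \citep{Higle,Koivu,FLT,SB,PSB}. We know of no published theorem that ranks them for general convex recourse.

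The closest mathematical results are correlation inequalities. \citet{Hu} proved that two convex functions of a normal vector are nonnegatively correlated once their linear parts are removed. \citet{NT} extended the Gaussian correlation inequality of \citet{Royen} to centered log-concave functions. \citet{BHS} asked what remains of Hu's inequality for other product measures. They proved it in dimension one. In higher dimensions they required, for example, that every second partial derivative keep a fixed sign, or that one function be even in each coordinate. Recourse functions need not have these properties.

\subsection{Contributions}

The first contribution is a variance comparison that holds for all square-integrable convex costs, with constants that do not depend on the dimension (Theorem~\ref{thm:var}). Let $\sigma_\cL^2$ and $\sigma_\cA^2$ be the asymptotic variances of LHS and AV per function evaluation. Then
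\[
\sigma_\cL^2\le C\sigma_\cA^2,\qquad
C=\begin{cases}1&\text{for normal inputs},\\ 7/2&\text{for uniform inputs},\\ 65/2&\text{for symmetric log-concave inputs}.\end{cases}
\]
The normal case also covers lognormal and gamma demands when the cost is nondecreasing in demand. It is a short consequence of Hu's inequality. That inequality is false for uniform inputs, and the other two cases rest on a substitute for it that holds for every log-concave product measure (Theorem~\ref{thm:dom}). We prove the substitute by a minimum principle over input distributions. The linear reweightings in that proof are borrowed from stochastic localization \citep{Eldan,CE}.

Second, for normal inputs the ranking extends to large deviations in both directions (Theorem~\ref{thm:ld}). It also holds for $z_n^*$ when $X$ is compact and the cost is uniformly Lipschitz in $x$. Monotonicity is not needed. In the lower tail, the comparison reduces to the centered Gaussian correlation inequality.

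Third, we compare LHS with all sampling schemes at once (Theorem~\ref{thm:opt}). Here the inputs may be discrete or skewed, provided their kurtosis is bounded, but they enter a convex Lipschitz cost through random normal loadings. If $n\to\infty$ with $n=o(d)$, then for each such cost LHS is asymptotically optimal among equally weighted schemes that have the correct marginals and do not depend on the loadings. These schemes include randomized quasi-Monte Carlo.

The results concern costs and optimal values. They do not extend to differences of costs evaluated on common scenarios, and the first two do not cover discrete inputs. Counterexamples are given for both.

\subsection{Organization}

Section~\ref{sec:back} defines the estimators and the problem class. Section~\ref{sec:theory} states and proves the theorems. Section~\ref{sec:further} gives a consequence for sequential sampling and shows why the restrictions are needed. Section~\ref{sec:con} concludes.

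\section{Background on AV and LHS}\label{sec:back}

\subsection{Estimators and Their Variances}

Both methods generate points of $(0,1)^d$ and apply the quantile functions of the inputs. AV uses $n/2$ independent pairs $(U,\mathbf 1-U)$ with $U$ uniform, so $n$ is even whenever AV is discussed. LHS gives point $i$ the coordinates $(\pi_j(i)-U_{ij})/n$. Here the $\pi_j$ are uniform permutations of $\{1,\dots,n\}$, the $U_{ij}$ are uniform on $(0,1)$, and all are independent. The subscript $s\in\{\cA,\cL\}$ identifies the method. Thus $\bar g_{s,n}$ is the sample mean of an integrand $g$, and $z^*_{s,n}$ is the SAA optimal value.

Let $\eta$ have independent components and law $\mu$, and let $g\in L^2(\mu)$. By \citet{Stein} and \citet{Owen}, respectively,
\begin{gather}
\lim_{n\to\infty}n\var(\bar g_{\cL,n})=\sigma_\cL^2(g):=\min_{h_1,\dots,h_d}\E\Big(g(\eta)-\sum_j h_j(\eta_j)\Big)^2,\label{eq:stein}\\
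\var(\bar g_{\cL,n})\le \var g(\eta)/(n-1)\qquad(n\ge2).\label{eq:owen}
\end{gather}
If each $\eta_j$ is symmetric about zero, an antithetic pair is $(\eta,-\eta)$, and
\begin{equation}\label{eq:av}
n\var(\bar g_{\cA,n})=\sigma_\cA^2(g):=2\var\Big(\frac{g(\eta)+g(-\eta)}2\Big).
\end{equation}
We connect the two through the squared distance from $g$ to the affine functions. For inputs of finite variance, this is
\begin{equation}\label{eq:V}
V_\mu(g):=\min_{\ell\text{ affine}}\E\big(g(\eta)-\ell(\eta)\big)^2=\var g(\eta)-\sum_j\frac{\cov(g(\eta),\eta_j)^2}{\var\eta_j},
\end{equation}
where constant components are left out of the sum. The function $g-\ell$ for the minimizing $\ell$ is called the \emph{residual} of $g$. Affine functions are additive, so $\sigma_\cL^2(g)\le V_\mu(g)$.

\subsection{Problem Class and Assumptions}

\begin{description}
\item[(A1)] $\xi_j=\phi_j(\eta_j)$ with $\phi_j:\R\to\R$ nondecreasing. The \emph{inputs} $\eta_j$ are independent, nonconstant and symmetric about zero.
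\item[(A2)] For each $x\in X$, the function $g(x,y):=f(x,(\phi_j(y_j))_j)$ is finite and convex in $y\in\R^d$, and $\E g(x,\eta)^2<\infty$.
\item[(A3)] $X$ is compact, and there is $L$ with $|g(x,y)-g(x',y)|\le L|x-x'|$ for all $x,x',y$.
\end{description}
Quantile functions commute with nondecreasing maps almost everywhere. Under (A1), sampling $\xi$ by AV or LHS is therefore the same as sampling $\eta$ by that method. Assumption (A3) is used only for optimal values.

The main example is the two-stage linear program
\[
f(x,\xi)=c_1^\top x+Q\big(R(\xi)-Tx\big),\qquad Q(b)=\min\{c_2^\top w: Ww\ge b,\ w\ge0\},
\]
with $Q$ finite everywhere. By duality, $Q$ is convex, nondecreasing and Lipschitz. Hence (A2) holds whenever each component of $R(\xi)$ is a square-integrable convex function of $\eta$, and (A3) holds if $X$ is compact. Nothing further is assumed about $W$. With normal $\eta$, the right-hand side may be multivariate normal, possibly censored from below at zero, or multivariate lognormal. It may also consist of sums of independent gamma variables, since a gamma variable is a convex increasing function of a normal one \citep{vZ}.

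\section{Theoretical Analysis}\label{sec:theory}

\subsection{Preliminaries}

We use three known inequalities. Let $Z$ be a standard normal vector, with law $\gamma$. If $G_1,G_2\in L^2(\gamma)$ are convex, then by \citet{Hu},
\begin{equation}\label{eq:hu}
\cov(G_1(Z),G_2(Z))\ge \E[ZG_1(Z)]^\top\E[ZG_2(Z)].
\end{equation}
Equivalently, the residuals of $G_1$ and $G_2$ have a nonnegative inner product. If instead $G_1,G_2\in L^1(\gamma)$ are log-concave and $\E[ZG_1(Z)]=\E[ZG_2(Z)]=0$, then
\begin{equation}\label{eq:nt}
\E[G_1(Z)G_2(Z)]\ge\E G_1(Z)\,\E G_2(Z)
\end{equation}
\citep[Theorem 2.4 and Lemma 2.6, combined as in their Section 2.2]{NT}. Finally, let $\pi$ be a uniform permutation of $\{1,\dots,n\}$, where $n\ge2$, and let $h_1,\dots,h_n\ge0$. The permanent bound of \citet[Corollary 1.14]{BC} reads
\begin{equation}\label{eq:bc}
\E\prod_{i=1}^n h_i(\pi(i))\le\prod_{i=1}^n\Big(\frac1n\sum_{k=1}^n h_i(k)^{p_n}\Big)^{1/p_n},\qquad p_n=\frac{n\log n}{\log n!}.
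\end{equation}
Note that $p_n\ge1$ and $p_n\to1$.

The first lemma turns an affine approximation into a finite-sample bound for LHS. We write $\sd$ for standard deviation and $\|\cdot\|_p$ for the $L^p$ norm. Kurtosis means the fourth moment of the standardized variable.

\begin{lem}\label{lem:finite}
Suppose the $\eta_j$ are independent with kurtosis at most $\beta$. For $g\in L^2(\mu)$, affine $\ell$ and $n\ge2$,
\[
\sqrt{n-1}\,\sd(\bar g_{\cL,n})\le\|g-\ell\|_2+(\beta/n)^{1/4}\sd(\ell(\eta)).
\]
\end{lem}

\begin{proof}
Apply \eqref{eq:owen} to $g-\ell$. The columns of an LHS sample are independent. It therefore suffices to show that the sample mean $\bar\eta_j$ of a standardized input satisfies $\sqrt n\sd(\bar\eta_j)\le(\beta/n)^{1/4}$. The left side is the distance in $L^2(0,1)$ from the quantile function to the functions that are constant on each stratum.

Clip the quantile function to $[-t,t]$. This moves it by at most $\sqrt\beta/(4t)$, because $(|y|-t)_+\le y^2/(4t)$. The oscillations of the clipped function over the strata sum to at most $2t$, so its distance is at most $t/\sqrt n$. Now take $t^2=\sqrt{\beta n}/4$.
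\end{proof}

The second lemma is the one-dimensional estimate behind Theorem~\ref{thm:dom}. Let $\zeta$ be a bounded random variable with mean zero, variance one and a log-concave density $p$. On the interior of the support, set
\[
q(t)=\cov(\zeta,1_{\{\zeta>t\}}),\qquad \tau(t)=q(t)/p(t).
\]
For bounded random variables $Y,Y'$ and absolutely continuous $\psi$, Fubini's theorem gives
\begin{equation}\label{eq:hoef}
\cov(Y',\psi(Y))=\int\psi'(t)\cov(Y',1_{\{Y>t\}})\,dt.
\end{equation}
In particular $q$ is a probability density, the zero-bias density of \citet{GR}, and
\begin{equation}\label{eq:ibp}
\E[\zeta\psi(\zeta)]=\int\psi'q=\E[\tau(\zeta)\psi'(\zeta)].
\end{equation}

\begin{lem}\label{lem:1d}
Let $\zeta$ be as above and $\kappa=\E\zeta^3$. Then $\tau$ is bounded, and every smooth convex $\psi$ satisfies
\[
\E[\tau(\zeta)^2\psi''(\zeta)]\le8\,\E[\psi(\zeta)(\zeta^2-\kappa\zeta-1)].
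\]
\end{lem}

\begin{proof}
Fix $t$ in the interior of the support, and put $a=\PP\{\zeta>t\}$ and $b=1-a$. Let $U_+$ and $U_-$ have the laws of $|\zeta-t|$ given $\zeta>t$ and given $\zeta<t$. Denote their means by $u$ and $v$. Then $q(t)=ab(u+v)$.

\step{1} We show that
\begin{equation}\label{eq:tau}
\tau(t)\le2uv.
\end{equation}
Let $F$ be the distribution function. The function $I=p\circ F^{-1}$ is concave, since its derivative is $(\log p)'\circ F^{-1}$. So $I(w)\le p(t)+c(w-b)$ for some $c$. We have $au=\int_b^1(1-w)I(w)^{-1}dw$, and the Cauchy--Schwarz inequality gives
\[
\Big(\frac{a^2}2\Big)^2\le au\int_b^1(1-w)I(w)\,dw\le au\Big(\frac{p(t)a^2}2+\frac{ca^3}6\Big).
\]
Thus $1/u\le2p(t)/a+2c/3$. The same argument on $(0,b)$ gives $1/v\le2p(t)/b-2c/3$. Adding the two yields $(u+v)/(uv)\le2p(t)/(ab)$, which is \eqref{eq:tau}.

\step{2} Define the bounded function
\[
\rho(t)=\frac{\cov(\zeta^2,1_{\{\zeta>t\}})}{q(t)}=2t+\frac{\E U_+^2-\E U_-^2}{u+v}.
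\]
The numerator and denominator of the first fraction have derivatives $(1-t^2)p(t)$ and $-tp(t)$. Using $1+t^2=a\E U_+^2+b\E U_-^2$ and $t=bv-au$, we obtain
\[
\tau(t)\rho'(t)=1-t^2+t\rho(t)=\frac{v\E U_+^2+u\E U_-^2}{u+v}\ge uv.
\]
Hence $\rho'\ge1/2$ by \eqref{eq:tau}.

\step{3} Let $Y$ have density $q$. Use \eqref{eq:ibp}, and condition on the side of $t$ on which $\zeta$ falls:
\begin{align*}
\PP\{Y>t\}&=\cov(\zeta,(\zeta-t)_+)=a\var U_++q(t)u\ \ge\ uq(t),\\
2\E(Y-t)_+&=\cov(\zeta,(\zeta-t)_+^2)=a\cov(U_+,U_+^2)+q(t)\E U_+^2\ \ge\ u\,\PP\{Y>t\}.
\end{align*}
The last inequality uses $\cov(U_+,U_+^2)=\E[(U_+-u)^2(U_++u)]\ge u\var U_+$. By reflection, $\PP\{Y<t\}\ge vq(t)$ and $2\E(t-Y)_+\ge v\,\PP\{Y<t\}$. Therefore
\begin{align*}
\cov(Y,1_{\{Y>t\}})&=\E(Y-t)_+\,\PP\{Y<t\}+\E(t-Y)_+\,\PP\{Y>t\}\\
&\ge\tfrac12uvq(t)\big(\PP\{Y>t\}+\PP\{Y<t\}\big)\ \ge\ \tfrac14\tau(t)q(t).
\end{align*}

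\step{4} By \eqref{eq:hoef}, $\cov(\zeta^2,\psi(\zeta))=\E[\psi'(Y)\rho(Y)]$, and in particular $\kappa=\E\rho(Y)$. Both $\psi'(t)$ and $\rho(t)-t/2$ are nondecreasing, so they are nonnegatively correlated. Consequently
\[
\E[\psi(\zeta)(\zeta^2-\kappa\zeta-1)]=\cov(\psi'(Y),\rho(Y))\ge\tfrac12\cov(\psi'(Y),Y)\ge\tfrac18\int\psi''\tau q,
\]
where the last step uses \eqref{eq:hoef} and Step 3. Since $q=\tau p$, this is the claim.
\end{proof}

\subsection{Variance Comparison under Normal and Log-Concave Inputs}

Suppose $g_0+g_1$ and $g_0-g_1$ are convex, so that the curvature of $g_1$ is dominated by that of $g_0$. The next theorem shows that the nonlinear variance of $g_1$ is then dominated too, with a constant that does not depend on $d$. Symmetry is not assumed.

\begin{thm}\label{thm:dom}
Let $\mu$ be a product probability measure on $\R^d$. Let $g_0,g_1\in L^2(\mu)$ be such that $g_0+g_1$ and $g_0-g_1$ are finite and convex on $\R^d$. Then
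\[
V_\mu(g_1)\le\Gamma\,V_\mu(g_0)
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] the factors of $\mu$ are normal, and $\Gamma=1$;
\item[(ii)] the factors are log-concave, and $\Gamma=64$;
\item[(iii)] the factors are affine images of beta distributions whose parameters are all at least $a_0>0$, and $\Gamma=(1+\frac1{2a_0})(1+\frac1{a_0})^2$.
\end{enumerate}
\end{thm}

\begin{proof}
{\it (i)} This restates \eqref{eq:hu}, because $V_\mu(g_0)-V_\mu(g_1)$ is the inner product of the residuals of $g_0+g_1$ and $g_0-g_1$.

\smallskip\noindent{\it (ii)} We minimize a perturbation of $\Gamma V_\nu(g_0)-V_\nu(g_1)$ over measures $\nu$ and show that a minimizer must be a point mass. Step 1 provides compactness. Step 2 turns convexity into a matrix inequality. Step 3 shows that the same matrices describe how $V_\nu$ changes when $\nu$ is reweighted, and Step 4 combines these facts.

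\step{1} Conditioning $\mu$ on $[-R,R]^d$ preserves independence and log-concavity, and \eqref{eq:V} converges as $R\to\infty$. Convolving $g_0$ and $g_1$ with the same smooth, compactly supported probability density preserves the convexity of $g_0\pm g_1$. It also approximates them uniformly on compact sets. So we may assume that $\mu$ is supported in a cube and that $g_0,g_1$ are smooth.

Let $\mathcal C$ be the set of product probability measures on the cube whose factors have log-concave densities or are point masses. This set is weakly closed \citep{Borell}, and hence compact. If $h$ is $L$-Lipschitz on the cube, independence gives $|\cov_\nu(h,y_j)|\le L\var_\nu y_j$. The $j$th term of the sum in \eqref{eq:V} thus tends to zero as the $j$th factor degenerates. It follows that $\nu\mapsto V_\nu(h)$ is continuous on $\mathcal C$.

\step{2} Fix $\nu\in\mathcal C$ that is not a point mass. In Steps 2--4, indices range over its nonconstant coordinates and expectations are under $\nu$. Let $\zeta_j$ be the standardized coordinates, with $\kappa_j$ and $\tau_j$ as in Lemma~\ref{lem:1d}. For a smooth $h$ with residual $r$, define the symmetric matrix
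\[
M_{ij}(h)=\E[r\,\zeta_i\zeta_j],
\]
which is linear in $h$. The functions $\zeta_i\zeta_j$ for $i\ne j$, and $\zeta_j^2-\kappa_j\zeta_j-1$, are orthogonal to all affine functions. Write $\partial_{ij}$ for derivatives with respect to $\zeta$. Then \eqref{eq:ibp} gives
\[
M_{ij}(h)=\E[h\zeta_i\zeta_j]=\E[\tau_i\tau_j\partial_{ij}h]\quad(i\ne j),\qquad M_{jj}(h)=\E[h(\zeta_j^2-\kappa_j\zeta_j-1)].
\]

Let $\widehat M(h)$ be $M(h)$ with its diagonal multiplied by $8$. If $h$ is convex, the matrix $(\E[\tau_i\tau_j\partial_{ij}h])_{i,j}$ is positive semidefinite. It agrees with $\widehat M(h)$ off the diagonal, and by Lemma~\ref{lem:1d} its diagonal entries are no larger. So $\widehat M(h)$ is positive semidefinite. Therefore
\begin{equation}\label{eq:trace}
0\le\tr\big[\widehat M(g_0+g_1)\widehat M(g_0-g_1)\big]=\|\widehat M(g_0)\|_F^2-\|\widehat M(g_1)\|_F^2,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. Since $\|M\|_F\le\|\widehat M\|_F\le8\|M\|_F$, we get
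\begin{equation}\label{eq:M}
\|M(g_1)\|_F^2\le64\,\|M(g_0)\|_F^2.
\end{equation}

\step{3} Let $\nu_{j,t}$ have density $1+t\zeta_j$ with respect to $\nu$. It lies in $\mathcal C$ whenever this density is nonnegative, which is the case for small $|t|$. Under $\nu_{j,t}$, the coordinate $\zeta_j$ has variance $1+\kappa_jt-t^2$, and the other coordinates keep variance one. The function $r$ still has mean zero, and its covariance with $\zeta_i$ is $tM_{ij}(h)$. Since $h-r$ is affine, \eqref{eq:V} yields the exact formula
\begin{equation}\label{eq:tilt}
V_{\nu_{j,t}}(h)=V_\nu(h)+t\,\E[r^2\zeta_j]-t^2\sum_{i\ne j}M_{ij}(h)^2-\frac{t^2M_{jj}(h)^2}{1+\kappa_jt-t^2}.
\end{equation}
The total variance $S(\nu)=\sum_j\var_\nu y_j$ satisfies $S(\nu_{j,t})=S(\nu)+(\kappa_jt-t^2)\var_\nu y_j$.

\step{4} Fix $\delta>0$, and let $\nu$ minimize
\[
\Psi(\nu)=\Gamma V_\nu(g_0)-V_\nu(g_1)+\delta S(\nu)
\]
over $\mathcal C$. If $\nu$ is not a point mass, then by \eqref{eq:tilt} and \eqref{eq:M},
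\[
0\le\frac12\sum_j\frac{d^2}{dt^2}\Big|_{t=0}\Psi(\nu_{j,t})=-64\|M(g_0)\|_F^2+\|M(g_1)\|_F^2-\delta S(\nu)<0.
\]
This is impossible. So the minimum is attained at a point mass, where $\Psi=0$. Hence $\Psi(\mu)\ge0$, and we let $\delta\downarrow0$.

\medskip\noindent{\it (iii)} Rescale to $[0,1]^d$ and smooth $g_0,g_1$ as before. Now let $\mathcal C$ consist of products of point masses and $\mathrm{Beta}(a,b)$ laws with $a,b\ge a_0$. It is compact because the variance of $\mathrm{Beta}(a,b)$ tends to zero as $a+b\to\infty$. Suppose a minimizer $\nu$ of $\Psi$ is not a point mass.

Consider a factor $j$ equal to $\mathrm{Beta}(a,b)$, with $N=a+b$, mean $m=a/N$ and variance $\sigma^2=m(1-m)/(N+1)$. Let $P_2$ be its monic quadratic orthogonal polynomial. Integration by parts (Rodrigues' formula) gives
\[
\E[(y-m)\psi]=\frac{\E[y(1-y)\psi']}N,\qquad \E[P_2\psi]=\frac{\E[y^2(1-y)^2\psi'']}{(N+1)(N+2)}.
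\]
Thus \eqref{eq:ibp} holds, and the conclusion of Lemma~\ref{lem:1d} holds with equality when $8$ is replaced by $K_j=(N+1)(N+2)/N^2$. So \eqref{eq:trace} holds when $\widehat M$ is formed by multiplying $M_{jj}$ by $K_j$.

Let $t_j$ equal $\sigma/m$ with probability $m$, and $-\sigma/(1-m)$ otherwise. Then $\E t_j=0$ and $\E t_j^2=1/(N+1)$. The two reweightings turn the factor into $\mathrm{Beta}(a+1,b)$ and $\mathrm{Beta}(a,b+1)$, so they stay in $\mathcal C$. They multiply its variance by $(a+1)/(aK_j)$ and $(b+1)/(bK_j)$, respectively. Consequently
\[
w_j:=(N+1)\,\E\frac{t_j^2}{1+\kappa_jt_j-t_j^2}=\frac{K_j\,ab(N+2)}{N(a+1)(b+1)},
\]
and $K_j^2/w_j=(1+1/N)(1+1/a)(1+1/b)$ lies in $[1,\Gamma]$.

Put $\|M\|_w^2=\sum_{i\ne j}M_{ij}^2+\sum_jw_jM_{jj}^2$. Then $\|M\|_w^2\le\|\widehat M\|_F^2\le\Gamma\|M\|_w^2$, so \eqref{eq:trace} gives $\|M(g_1)\|_w^2\le\Gamma\|M(g_0)\|_w^2$. Averaging \eqref{eq:tilt} over $t_j$, we find
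\[
0\le\sum_j\frac{\E\Psi(\nu_{j,t_j})-\Psi(\nu)}{\E t_j^2}=-\Gamma\|M(g_0)\|_w^2+\|M(g_1)\|_w^2-\delta S(\nu)<0.
\]
This contradiction completes the proof as in Step 4.
\end{proof}

We apply Theorem~\ref{thm:dom} to the even and odd parts of the cost.

\begin{thm}\label{thm:var}
Suppose (A1) and (A2) hold, and the law of $\eta$ falls under one of the cases of Theorem~\ref{thm:dom}. Put $C=(1+\Gamma)/2$. Fix $x\in X$ and write $g=g(x,\cdot)$. Then, in every dimension,
\[
\sigma_\cL^2(g)\le C\,\sigma_\cA^2(g).
\]
In particular, one may take $C=1$ for normal inputs, $C=7/2$ for uniform inputs, and $C=65/2$ for symmetric log-concave inputs. For normal inputs the inequality is strict unless $g$ is affine. If the inputs have kurtosis at most $\beta$, then for every $n\ge2$,
\[
\sqrt{n-1}\,\sd(\bar g_{\cL,n})\le\sqrt C\,\sigma_\cA(g)+(\beta/n)^{1/4}\sd(g(\eta)).
\]
\end{thm}

\begin{proof}
Let $g_0(y)=(g(y)+g(-y))/2$ and $g_1=g-g_0$. Then $g_0(y)\pm g_1(y)=g(\pm y)$ is convex. By symmetry, the best affine approximation of $g_0$ is constant and that of $g_1$ is linear. The two residuals are even and odd, respectively, and hence orthogonal. By Theorem~\ref{thm:dom} and \eqref{eq:av},
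\[
\sigma_\cL^2(g)\le V_\mu(g)=V_\mu(g_0)+V_\mu(g_1)\le(1+\Gamma)\var g_0(\eta)=C\sigma_\cA^2(g).
\]
Lemma~\ref{lem:finite}, with $\ell$ the best affine approximation of $g$, gives the finite-sample bound.

Suppose the inputs are normal and $\sigma_\cL^2(g)=V_\mu(g)$. Then every main effect $\E[g(\eta)\mid\eta_j=t]$ is almost everywhere affine in $t$. The second differences of $g$ in coordinate $j$ are continuous and nonnegative, and they average to zero. They therefore vanish. So $g$ is a polynomial whose Hessian is positive semidefinite with zero diagonal, which means that $g$ is affine.
\end{proof}

There is no inequality in the opposite direction. In all three cases, $g(y)=\sum_j|y_j|$ has $\sigma_\cL^2=0<\sigma_\cA^2$.

\subsection{Large Deviations under Normal Inputs}

\citet{DH} and \citet{PSB} compare the moment generating function of LHS with that of independent sampling. For convex costs of normal inputs, we obtain the corresponding asymptotic comparison with AV. Define
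\[
\Lambda_g(\theta)=\tfrac12\log\E e^{\theta(g(Z)+g(-Z))}=\tfrac1n\log\E e^{\theta n\bar g_{\cA,n}}.
\]

\begin{thm}\label{thm:ld}
Suppose the inputs are independent and standard normal.
\begin{enumerate}
\item[(i)] Let $g:\R^d\to\R$ be convex. For every $\theta$ in the interior of $\{\Lambda_g<\infty\}$, which includes every $\theta<0$,
\[
\limsup_{n\to\infty}\tfrac1n\log\E e^{\theta n\bar g_{\cL,n}}\le\Lambda_g(\theta).
\]
\item[(ii)] If (A1)--(A3) hold, then for all $0<\varepsilon'<\varepsilon$,
\begin{align*}
\limsup_{n\to\infty}\tfrac1n\log\PP\{z^*_{\cL,n}\le z^*-\varepsilon\}&\le\liminf_{n\to\infty}\tfrac1n\log\PP\{z^*_{\cA,n}\le z^*-\varepsilon'\},\\
\limsup_{n\to\infty}\tfrac1n\log\PP\{z^*_{\cL,n}\ge z^*+\varepsilon\}&\le\liminf_{n\to\infty}\tfrac1n\log\PP\{z^*_{\cA,n}\ge z^*+\varepsilon'\}.
\end{align*}
\end{enumerate}
\end{thm}

Taking $X$ to be a single point in (ii) gives the same comparison for the sampled cost of a candidate solution.

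\begin{proof}
{\it (i)} We may assume $\theta\neq0$. A convex function lies above an affine one, so $g(y)\ge-c_0(1+|y|)$ for some $c_0$. We claim that there is $p>1$ with
\begin{equation}\label{eq:int}
\E e^{p\theta g(Z)+c|Z|}<\infty\quad\text{for all }c.
\end{equation}
For $\theta<0$ this is immediate, as is the finiteness of $\Lambda_g(\theta)$. For $\theta>0$, use $g(y)\le g(y)+g(-y)+c_0(1+|y|)$, H\"older's inequality, and the finiteness of $\Lambda_g$ at some point beyond $\theta$.

\step{1} By \eqref{eq:int}, the function $a\mapsto\E e^{\theta g(Z)-a^\top Z}$ is finite and smooth. It tends to infinity with $|a|$ because $\gamma$ has full support. Let $a$ be a minimizer, and put $G(y)=e^{\theta g(y)-a^\top y}$. Then $\E[ZG(Z)]=0$. We show that
\begin{equation}\label{eq:GG}
(\E G(Z))^2\le\E[G(Z)G(-Z)]=e^{2\Lambda_g(\theta)}.
\end{equation}
If $\theta<0$, then $G$ is log-concave and this is \eqref{eq:nt}. If $\theta>0$, then $G$ is convex. The nonnegative convex Lipschitz functions $G_k(y)=\inf_w\{G(w)+k|y-w|\}$ increase to $G$, and \eqref{eq:hu} gives
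\[
\E[G_k(Z)G_k(-Z)]\ge(\E G_k(Z))^2-|\E[ZG_k(Z)]|^2.
\]
Letting $k\to\infty$ proves \eqref{eq:GG}.

\step{2} Let $Z^1,\dots,Z^n$ be an LHS sample. Apply \eqref{eq:bc} to the stratum averages of functions $h_i\ge0$, and then use Jensen's inequality. For each column $j$ this gives $\E\prod_ih_i(Z^i_j)\le\prod_i\|h_i\|_{p_n}$. Integrating out the independent columns one at a time, we obtain
\[
\E\prod_{i=1}^nH(Z^i)\le\|H\|_{p_n}^n\qquad\text{for measurable }H:\R^d\to[0,\infty).
\]

Let $[y]_n$ be the vector whose $j$th entry is the normal conditional mean on the stratum containing $y_j$. Each stratum is used once in each column, so $\sum_i[Z^i]_n=0$. With $H_n(y)=e^{\theta g(y)-a^\top[y]_n}$, it follows that
\[
\tfrac1n\log\E e^{\theta n\bar g_{\cL,n}}\le\log\|H_n\|_{p_n}.
\]
We have $H_n\to G$ pointwise. By Jensen's inequality, $\E e^{b^\top[Z]_n}\le\E e^{b^\top Z}$ for every $b$. Together with \eqref{eq:int} and H\"older's inequality, this bounds $(H_n)$ in $L^{p'}(\gamma)$ for $1<p'<p$. Since $p_n\to1$, uniform integrability gives $\|H_n\|_{p_n}\to\E G(Z)$. Now apply \eqref{eq:GG}.

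\medskip\noindent{\it (ii)} We first treat finitely many decisions and then pass to $X$.

\step{3} Let $h^1,\dots,h^m$ be finite functions that are all convex or all concave, and let $c'<c$. We claim that
\begin{equation}\label{eq:finite}
\limsup_n\tfrac1n\log\PP\{\min_k\bar h^k_{\cL,n}\ge c\}\le\liminf_n\tfrac1n\log\PP\{\min_k\bar h^k_{\cA,n}>c'\}.
\end{equation}
Write $h=(h^1,\dots,h^m)$, and for $\theta\in\R^m$ let $\Lambda(\theta)=\frac12\log\E e^{\theta^\top(h(Z)+h(-Z))}$. This function is convex and lower semicontinuous, and $\Lambda(0)=0$.

Suppose $\theta\ge0$, $\Lambda(\theta)<\infty$ and $0<t<1$. Then $\theta^\top h$ is convex or concave. By Markov's inequality and part (i), the left side of \eqref{eq:finite} is at most
\[
\Lambda(t\theta)-tc\,\theta^\top\mathbf 1\le t\big(\Lambda(\theta)-c\,\theta^\top\mathbf 1\big).
\]
It is therefore at most $-I$, where $I=\sup_{\theta\ge0}\{c\,\theta^\top\mathbf 1-\Lambda(\theta)\}$.

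AV pairs are independent, and Cram\'er's lower bound requires no moment condition \citep[Corollary 6.1.6]{DZ}. So the right side of \eqref{eq:finite} is at least $-\inf_{y>c'\mathbf 1}\Lambda^*(y)$, where the star denotes the convex conjugate. The function $J(y)=\inf_{y'\ge y}\Lambda^*(y')$ is proper, convex and nondecreasing. Its conjugate equals $\Lambda$ on $\{\theta\ge0\}$ and $+\infty$ elsewhere. Hence $I=J^{**}(c\mathbf 1)$, which is the lower semicontinuous hull of $J$ at $c\mathbf 1$. Throughout a neighborhood of that point, $J\ge\inf_{y>c'\mathbf 1}\Lambda^*(y)$. This proves \eqref{eq:finite}.

\step{4} Let $\delta=(\varepsilon-\varepsilon')/2$. By (A3) there are $x_1,\dots,x_m\in X$ such that the functions $g^k=g(x_k,\cdot)$ satisfy
\[
z^*_{s,n}\le\min_k\bar g^k_{s,n}\le z^*_{s,n}+\delta
\]
for every sample. For the upper tail, apply \eqref{eq:finite} to $g^1,\dots,g^m$ with $c=z^*+\varepsilon$ and $c'=c-\delta$.

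For the lower tail, $z^*_{\cL,n}\le z^*-\varepsilon$ implies $\bar g^k_{\cL,n}\le z^*-\varepsilon+\delta$ for some $k$. Apply \eqref{eq:finite} to the single function $-g^k$. It compares this event with $\{\bar g^k_{\cA,n}<z^*-\varepsilon'\}$, which implies $z^*_{\cA,n}\le z^*-\varepsilon'$. A union bound over $k$ completes the proof.
\end{proof}

\subsection{Optimality of LHS under Random Loadings}

We now allow arbitrary competitors. A \emph{sampling scheme} is any joint law of $\xi^1,\dots,\xi^n$ under which each $\xi^i$ is distributed as $\xi$. A scheme designed for one known integrand can be very accurate, so a lower bound must withhold some information. We withhold only the directions in which the inputs act.

Let the $\xi_j$ be independent with mean zero, variance one and kurtosis at most $\beta$. Let $B$ be a $k\times d$ matrix of independent $N(0,1/d)$ loadings, and consider the cost $Q(B\xi)$. This describes, for example, a fixed decision in a recourse problem with $k$ constraints, each driven by many small sources of noise. The scheme may depend on $Q$ and on the law of $\xi$, but it is independent of $B$. Its mean squared error, averaged over the loadings, is
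\[
e_n^2=\E\big(\bar Q_n-m(B)\big)^2,\qquad \bar Q_n=\frac1n\sum_{i=1}^nQ(B\xi^i),\quad m(B)=\E[Q(B\xi)\mid B].
\]

\begin{thm}\label{thm:opt}
In this model, let $Q:\R^k\to\R$ be convex and $L$-Lipschitz. Put $v=V_\gamma(Q)^{1/2}$ and $\delta=\sqrt{\beta k/d}$. Then for $n\ge2$,
\begin{enumerate}
\item[(i)] every sampling scheme has $\sqrt n\,e_n\ge v-L\delta-L\sqrt{n/d}$;
\item[(ii)] LHS has $\sqrt{n-1}\,e_n\le v+2L\delta+L(\beta/n)^{1/4}$.
\end{enumerate}
In particular, if $Q$ and $\beta$ are fixed and $n\to\infty$ with $n=o(d)$, then $ne_n^2\to v^2$ for LHS, and $\liminf ne_n^2\ge v^2$ for every sequence of schemes.
\end{thm}

\begin{proof}
Let $\lambda=|\xi|/\sqrt d$. Given $\xi$, the vector $B\xi$ is distributed as $\lambda Z$. Also $\E(\lambda-1)^2\le\E(\lambda^2-1)^2\le\beta/d$. So for $Z$ independent of $\lambda$,
\begin{equation}\label{eq:rad}
\big(\E|\lambda Z-Z|^2\big)^{1/2}\le\delta.
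\end{equation}

{\it (i)} Condition on the sample. Each $Q(B\xi^i)$ is then a convex function of the standard normal vector $\sqrt d\,B\in\R^{kd}$. Let $r_i$ be its residual. By \eqref{eq:hu}, the $r_i$ have nonnegative inner products. Hence
\[
\var(n\bar Q_n\mid\xi^1,\dots,\xi^n)\ge\Big\|\sum_ir_i\Big\|_2^2\ge\sum_i\|r_i\|_2^2=\sum_iV_\gamma\big(Q(\lambda_i\,\cdot)\big),
\]
where $\lambda_i=|\xi^i|/\sqrt d$. The last equality holds because the action of $B$ on the orthogonal complement of $\xi^i$ is independent of $B\xi^i$.

Now $V_\gamma^{1/2}$ is a seminorm bounded by the $L^2(\gamma)$ norm. So \eqref{eq:rad} gives $\big(\E V_\gamma(Q(\lambda_i\,\cdot))\big)^{1/2}\ge v-L\delta$, and therefore $\sqrt n\sd(\bar Q_n)\ge v-L\delta$. Next,
\[
|m(B)-m(B')|\le L\,\E|(B-B')\xi|\le L\|B-B'\|_F
\]
for fixed $B$ and $B'$. The Gaussian Poincar\'e inequality thus gives $\sd(m(B))\le L/\sqrt d$. The claim follows from $e_n\ge\sd(\bar Q_n)-\sd(m(B))$.

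\smallskip\noindent{\it (ii)} Let $\ell(y)=c+b^\top y$ be the best affine approximation of $Q$ under $\gamma$. Then $|b|=|\E\nabla Q(Z)|\le L$, so $r=Q-\ell$ is $2L$-Lipschitz. By \eqref{eq:rad}, $\|r(B\xi)\|_2\le v+2L\delta$. Moreover $\E\var(\ell(B\xi)\mid B)=\E|B^\top b|^2\le L^2$. Apply Lemma~\ref{lem:finite} conditionally on $B$, and take the $L^2$ norm over $B$.
\end{proof}

Convexity cannot be dropped. If $Q$ is odd and not affine, and the inputs are symmetric, then AV has $e_n=0$ although $v>0$.

\section{Sequential Sampling and Further Analysis}\label{sec:further}

\subsection{Sequential Estimation of the Cost of a Candidate}

Fix $x$ and write $g=g(x,\cdot)$. Draw independent batches, each of which is an AV pair for $s=\cA$, or an LHS sample of size $n$ for $s=\cL$. Let $\mathtt{SV}_k$ be the empirical variance of the first $k$ batch means. Following \citet{CR}, stop at
\[
T=\inf\{k\ge2: z_{\alpha/2}^2(\mathtt{SV}_k+1/k)\le k\varepsilon^2\},
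\]
where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. Report the overall mean plus or minus $\varepsilon$. Let $N_s$ be the number of evaluations of $f$.

\begin{cor}
Suppose (A1) and (A2) hold with normal inputs, and $g$ is not affine. For every sufficiently large LHS batch size $n$, both intervals have coverage tending to $1-\alpha$ as $\varepsilon\downarrow0$, and
\[
\lim_{\varepsilon\downarrow0}\frac{\E N_\cL}{\E N_\cA}=\frac{n\var(\bar g_{\cL,n})}{\sigma_\cA^2(g)}<1.
\]
\end{cor}

\begin{proof}
Both batch means have finite variance. It is positive for AV by Theorem~\ref{thm:var}, and for LHS because $g$ is continuous and nonconstant. For a batch variance $\sigma^2\in(0,\infty)$, \citet{CR} prove the coverage statement and $\varepsilon^2\E T\to z_{\alpha/2}^2\sigma^2$. This gives the limit. It is below one for large $n$ by \eqref{eq:stein} and the strict inequality in Theorem~\ref{thm:var}.
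\end{proof}

\subsection{Why the Restrictions Are Needed}

\begin{ex}[Two-point inputs]
Let $\eta$ be uniform on $\{-1,1\}^3$. Define $g(y)=\max_w w^\top y-2$, where $w$ ranges over the sign vectors with $w_1w_2w_3=1$. This convex function equals $y_1y_2y_3$ on the support, so $\sigma_\cA^2=0$ and $\sigma_\cL^2=1$. Adding $y_1+y_2+y_3$ makes it monotone and changes neither variance. Hence no constant $C$ works for all symmetric inputs.
\end{ex}

\begin{ex}[$C=1$ fails for uniform inputs]
Let the inputs be identically distributed, bounded and symmetric, with variance one, kurtosis $\beta$ and moment generating function $\varphi$. Let $w_1,\dots,w_d$ be the rows of a Hadamard matrix. For $r>0$ and $t=\sqrt{r/d}$, put
\[
g(y)=\varphi(t)^{-d}\sum_ie^{tw_i^\top y},\qquad k_+=\frac{\varphi(2t)}{\varphi(t)^2},\qquad k_-=\frac1{\varphi(t)^2}.
\]
We have $\sigma_\cA^2-\sigma_\cL^2=\cov(g(\eta),g(-\eta))+\sum_j\var\E[g(\eta)\mid\eta_j]$. Distinct rows agree in exactly $d/2$ places, so
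\[
\frac{\sigma_\cA^2-\sigma_\cL^2}d=k_-^d-1+d(k_+-1)+(d-1)\Big[(k_+k_-)^{d/2}-1+\frac d2(k_++k_--2)\Big].
\]
Taylor expansion gives $k_\pm=1\pm t^2+O(t^4)$, as well as
\[
\log(k_+k_-)=\tfrac12(\beta-3)t^4+O(t^6),\qquad k_++k_--2=\tfrac12(\beta-1)t^4+O(t^6).
\]
As $d\to\infty$, therefore, $(\sigma_\cA^2-\sigma_\cL^2)/d\to e^{-r}-1+r+(\beta-2)r^2/2$. If $\beta<2$, the limit is negative for large $r$. Uniform inputs have $\beta=9/5$, and $r=10$ suffices.
\end{ex}

\begin{ex}[Common random numbers]\label{ex:crn}
Let $\xi_1,\xi_2$ be standard normal and $D=\xi_1+\xi_2$. Consider the centered newsvendor cost $f(x,\xi)=x+2(D-x)_+$ on $X=[-1,1]$. Its optimal solution is $0$, and the optimality gap of $x$ is the mean of $h_x=|D-x|-|D|$. The even part of $h_x$ is $(|x|-|D|)_+$, so $\sigma_\cA^2(h_x)=O(|x|^3)$.

On the other hand, $h_x/x\to-\operatorname{sign}D$ in $L^2$ as $x\to0$. Each of the two main effects of $\operatorname{sign}D$ is uniform on $[-1,1]$, so $\sigma_\cL^2(h_x)\sim x^2/3$. Thus LHS is strictly better for every cost $f(x,\cdot)$, while AV is better by an unbounded factor for the gap integrand of nearly optimal candidates.
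\end{ex}

\begin{ex}[$n=o(d)$ is needed in Theorem~\ref{thm:opt}]
Take $\pm1$ inputs, $k=1$ and $Q(y)=|y|$, so that $v^2=1-2/\pi$. Sample the $n=d$ rows of a Hadamard matrix whose columns receive independent random signs. The $B\xi^i$ are then independent standard normal variables, and $e_n^2=v^2/d-\var m(B)$. Since $\cov(m(B),\|B\|_F^2)=\sqrt{2/\pi}/d$ and $\var\|B\|_F^2=2/d$, the Cauchy--Schwarz inequality gives $\var m(B)\ge1/(\pi d)$. Hence $ne_n^2\le1-3/\pi<v^2/8$, and the asymptotic lower bound fails at $n=d$.
\end{ex}

\subsection{Recommendations}

To estimate a cost that is convex in normal inputs, use LHS when the sample is large. Under (A3), the same advice applies to the tails of the SAA optimal value. It therefore covers both terms of a gap estimator whose upper and lower bounds are sampled separately. With other symmetric log-concave inputs, LHS is the safer default: its loss in asymptotic variance against AV is bounded, and the loss of AV against LHS is not. For gap estimators with common random numbers, such as those of \citet{PSB}, Example~\ref{ex:crn} shows that convexity does not settle the choice. A pilot comparison is still needed there.

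\section{Conclusions and Future Work}\label{sec:con}

Monotonicity is the classical condition under which AV and LHS improve on independent sampling. We have shown that convexity allows them to be compared with each other. LHS is asymptotically at least as good as AV for normal inputs, in variance and in both tails. For symmetric log-concave inputs, it loses at most a universal factor in variance. Under random normal loadings with $1\ll n\ll d$, no sampling scheme independent of the loadings is asymptotically better.

Three questions remain open. The best constant for uniform inputs lies in $(1,7/2]$, and we do not know its value. We also do not know whether $C=1$ holds for heavier-tailed symmetric inputs such as the Laplace distribution. Finally, it is natural to ask whether Theorem~\ref{thm:ld} has a version for log-concave inputs with universal constants.

\end{document}
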